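\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\fR}{\mathfrak R}
\newcommand{\fI}{\mathfrak R_{\mathrm{iid}}}
\newcommand{\fW}{\mathfrak W}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fq}{\mathfrak q}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\pp}{\mathrm p}
\DeclareMathOperator{\re}{Re}
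\DeclareMathOperator{\im}{Im}

\title{Covariate shift with Markovian design:\\
a minimax comparison theorem for all bounded regression classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much harder regression under covariate shift becomes when the source and target covariates are warm-started Markov chains with pseudo spectral gaps instead of independent samples. The invariant distributions are given, while the kernels and the noise laws are unknown. For every uniformly bounded class of regression functions and every target distribution, we bound the minimax risk by a constant times the minimax risk in a Gaussian white noise model. In that model a trajectory of length $n$ with gap $\gamma$ counts for order $\gamma n/\log n$ observations. No smoothness, entropy, convexity or absolute regularity is assumed, and the noise only needs a bounded variance. If the bound on the noise standard deviation is at least twice the bound on the class, the same comparison holds with independent design in place of white noise. For classes of polynomial metric entropy and sample sizes that are not extremely unbalanced, the logarithm is removed at the price of a superpolynomially small remainder. The proof turns Gaussian posterior means into multiaffine statistics of the trajectory, whose second moments are almost unaffected by the dependence.
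\end{abstract}

\section{Introduction}

In random design regression one observes $Y_i=f(X_i)+\xi_i$ and judges an estimate of $f$ by its squared error at a fresh covariate. Covariate shift means that this covariate follows a different law than the bulk of the training data. For independent samples and H\"older functions, the effect of the shift on minimax rates has been described through transfer exponents \cite{KM}, a similarity measure built from ball probabilities \cite{PMW}, and transfer functions \cite{Za}.

Our starting point is the work of Trottner \cite{Tr}, where the $n_P$ source and $n_Q$ target covariates form two Markov chains with pseudo spectral gaps and invariant distributions $\pi^P,\pi^Q$. Put $n=n_P+n_Q$ and $\mu_n=(n_P\pi^P+n_Q\pi^Q)/n$. For H\"older exponent $\beta\le1$, the $L^2(\pi^Q)$-risk of the Nadaraya--Watson estimator with bandwidth $h$ is shown there to be at most of order
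\begin{equation}\label{eq:nw}
h^{2\beta}+\frac1n\int\frac{\pi^Q(\dd x)}{\mu_n(B(x,h))}.
\end{equation}
This is the bound of \cite{PMW} for independent samples from the invariant distributions. The question behind it is general: can a design with a spectral gap make a regression problem substantially harder than the independent design?

So far this question has been treated for particular estimators or under complexity assumptions. Kengne and Ockegna \cite{KO} analyse deep networks under covariate shift for H\"older classes, assuming conditions on the density ratio. Without shift, rates for independent data have been recovered for least squares \cite{ZT}, under bracketing and mixing conditions \cite{DM}, and for kernel ridge regression under a spectral gap and a contraction condition \cite{KBVR}.

The two standard tools do not give a general answer. Blocking \cite{Yu} requires absolute regularity, which a spectral gap does not control. For instance, the chain $X_{t+1}=\frac12X_t+\frac{\sqrt3}2G_t$ on $\mathbb R^{\mathbb N}$, with standard Gaussian innovations, has spectral gap $\frac12$, yet all its $t$-step transition laws are singular to the invariant law. Concentration inequalities \cite{Pa} control additive functionals and are suited to estimators that search through a net. Under covariate shift, however, there is no reason for optimal estimators to have this form. If the target is a single point that the source never visits, the value of $f$ there can encode any bounded functional of its values elsewhere.

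\paragraph{Contribution and organization of the paper}
We answer the question for all uniformly bounded classes at once. Let $\fR$ be the minimax risk when the kernels are only known to have the given invariant laws and pseudo spectral gaps at least $\gamma_P,\gamma_Q$. Let $\fI$ be the minimax risk for independent covariates. Suppose that the class is bounded by $L$ and the noise variance by $\sigma^2$, where $\sigma\ge2L$. We prove that
\begin{equation}\label{eq:main}
\fI(n_P,n_Q)\le\fR(n_P,n_Q)\le16\,\fI\Big(\Big\lfloor\frac{c\gamma_Pn_P}{\log n}\Big\rfloor,\Big\lfloor\frac{c\gamma_Qn_Q}{\log n}\Big\rfloor\Big).
\end{equation}
The constant $c>0$ depends only on the warm start. It does not depend on the class, the state space or the invariant laws. The inequality holds for the generalization risk, and equally for any bounded Hilbert space valued functional of $f$. In this sense the chains behave as if they mixed in time $\gamma_R^{-1}\log n$, even when they never mix in total variation.

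The comparison passes through a Gaussian white noise model, which we introduce together with the regression model in Section~\ref{sec:model}. Theorem~\ref{thm:upper} bounds $\fR$ by the white noise risk, for every $\sigma$. Theorem~\ref{thm:iid} compares the white noise risk with $\fI$ in both directions when $\sigma>L$. Theorem~\ref{thm:nolog} removes the logarithm, up to a superpolynomially small remainder, for classes of polynomial entropy and samples that are either empty or of at least polylogarithmic size. Section~\ref{sec:rates} gives explicit rates.

Three limitations should be stated. Our estimators use $\pi^P$ and $\pi^Q$. We make no claim about their computational cost. We also do not know whether the logarithm in \eqref{eq:main} is needed for very large classes.

The closest earlier results in spirit are on asymptotic equivalence with white noise, for regression \cite{BL,BCLZ,Re} and for autoregression \cite{GN}. They reach a stronger conclusion, but they need smoothness and a specified noise law, and equivalence fails for rough classes \cite{BZ}. We give up constant factors and restrict to quadratic losses. In return, no regularity is needed.

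The proof uses several known devices. Unbiased polynomial estimation in Gaussian noise is classical \cite{INK,LNS}. So is the common Fock space structure of Gaussian and Poisson noise \cite{LP}, and orthogonal polynomials have been used to compare noise models in low-degree testing \cite{Ku}. The product bound in Section~\ref{sec:gap} adapts an argument for expander walks \cite{TS}, and the replica formula \eqref{eq:replica} is standard in spin glass theory \cite{Ta}. The new step is Proposition~\ref{prop:core}. It shows that, for the multiaffine version of a Gaussian \emph{posterior mean}, an interaction between $j$ blocks of data costs only $n^{O(j)}$, in every dimension. A spectral gap pays for this cost once the blocks are logarithmically separated.

\paragraph{Notation}
The letter $R$ ranges over $\{P,Q\}$, and $\nu(g)=\int g\,\dd\nu$. On a Euclidean space, $G$ is a standard Gaussian vector, $\partial_v$ is the derivative in direction $v$, and $\preceq$ is the order of symmetric matrices. Tensors carry the Hilbert--Schmidt norm and operators the operator norm. On complexified spaces, $\langle\cdot,\cdot\rangle$ is extended bilinearly, while norms are Hermitian. The smallest size of an $r$-net of $\cF$ in $L^2(\pi)$ with centres in $\cF$ is $N(r,\cF,\pi)$.

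\section{The regression model and its Gaussian counterpart}\label{sec:model}

Let $\cX$ be a Polish space and let $\cF$ be a nonempty class of Borel functions $f\colon\cX\to[-L,L]$. Fix probability measures $\pi^P,\pi^Q$ and constants $\gamma_R\in(0,1]$, $\sigma\ge0$, $\kappa\ge1$ and $\fp\in(1,2]$. Put $\fq=\fp/(\fp-1)$. For some $f\in\cF$ we observe
\[
(X^R_t,Y^R_t),\qquad Y^R_t=f(X^R_t)+\xi^R_t,\qquad 0\le t<n_R,\quad R\in\{P,Q\}.
\]
A law of the covariates and the noise is called \emph{admissible} if the following hold.
\begin{enumerate}[label=(M\arabic*)]
\item The source data are independent of the target data.
\item $X^R$ is a Markov chain whose kernel $R$ preserves $\pi^R$ and has pseudo spectral gap at least $\gamma_R$. The law of $X_0^R$ has a $\pi^R$-density of $L^\fp(\pi^R)$-norm at most $\kappa$.
\item Given $X^R$, the $\xi_t^R$ are independent and centred with variance at most $\sigma^2$. The conditional law of $\xi^R_t$ depends on $X^R$ only through $X^R_t$.
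\end{enumerate}
Irreducibility is not required. The last sentence of (M3) is not part of the basic model of \cite{Tr}, and we need it only for Theorem~\ref{thm:nolog} and its applications.

Let $\theta$ be a bounded map from $\cF$ into a separable real Hilbert space $\HH$. The generalization risk corresponds to $\theta(f)=f\in L^2(\pi^Q)$. We set
\[
\fR(n_P,n_Q)=\inf_{\hat\theta}\ \sup\ \E\|\hat\theta-\theta(f)\|^2,
\]
where the supremum is over $f\in\cF$ and all admissible laws. Restricting it to i.i.d.\ covariates $X_t^R\sim\pi^R$ defines $\fI(n_P,n_Q)$. Such covariates have pseudo spectral gap $1$, so $\fI\le\fR$.

For a finite measure $\nu$ on $\cX$, the \emph{white noise model with intensity $\nu$} consists in observing
\[
Z(g)=\nu(fg)+W(g),\qquad g\in L^2(\nu),
\]
where $W$ is the isonormal Gaussian process on $L^2(\nu)$. We denote by $\fW(\nu)$ the minimax risk for $\theta$ over $\cF$ in this model. The likelihood ratio against $f=0$ is $\exp(Z(f)-\nu(f^2)/2)$. By sufficiency, independent observations with intensities $\nu_1,\dots,\nu_j$ are therefore equivalent to one observation with intensity $\sum_i\nu_i$. In particular, $\fW$ is nonincreasing in $\nu$. In all these models randomization does not help, by Jensen's inequality, and estimators can be taken bounded by projecting onto the closed convex hull of $\theta(\cF)$.

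We next reduce the Gaussian problem to finite dimensions. Let $w_P,w_Q\ge0$, let $\mathcal P$ be a finite Borel partition of $\cX$, and let $\HH_0\subset\HH$ be a finite-dimensional subspace. Let $H_R\subset L^2(w_R\pi^R)$ consist of the functions that are constant on the cells of $\mathcal P$, with value $0$ on null cells. Put $H=H_P\oplus H_Q$. For $f\in\cF$, write $\bar f\in H$ for the pair of orthogonal projections of $f$. Write $\vartheta(f)$ for the projection of $\theta(f)$ onto $\HH_0$, and $e(f)=\|\theta(f)-\vartheta(f)\|^2$.

Given a finitely supported prior $\varpi$ on $\cF$ and $y\in H$, let $\mathbf E_y$ denote the expectation over independent draws $f_1,f_2,\dots$ from the posterior
\begin{equation}\label{eq:post}
\varpi_y(f')\propto\varpi(f')\exp\big(\langle\bar f',y\rangle-\|\bar f'\|^2/2\big).
\end{equation}
The risk of a single posterior draw is
\[
s_\varpi(f)=\E\big[\mathbf E_{\bar f+G}\|\vartheta(f_1)-\vartheta(f)\|^2\big].
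\]

\begin{lemma}\label{lem:finite}
Let $\fW=\fW(w_P\pi^P+w_Q\pi^Q)$ and $\varepsilon>0$. One can choose $\mathcal P$ and $\HH_0$ such that:
\begin{enumerate}[label=(\roman*)]
\item Some bounded measurable $T_0\colon H\to\HH_0$ satisfies $\E\|T_0(\bar f+G)-\vartheta(f)\|^2+e(f)\le\fW+\varepsilon$ for all $f\in\cF$.
\item There are finitely many finitely supported priors $\varpi_j$ and convex weights $\eta_j$ with $\sum_j\eta_js_{\varpi_j}(f)+e(f)\le2\fW+4\varepsilon$ for all $f\in\cF$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take independent observations $Z_R$ with intensities $w_R\pi^R$, and a bounded estimator $\hat\theta$ with maximal risk at most $\fW+\varepsilon/2$. Let $\mathcal P$ increase to the Borel $\sigma$-algebra and $\HH_0$ to a dense subspace. Take the conditional expectation of $\hat\theta$ under $f=0$, given $(Z_R(\one_C))_{R,\,C\in\mathcal P}$, and project it onto $\HH_0$. These estimators converge to $\hat\theta$ in $L^4$ under $f=0$. The likelihood ratios are bounded in $L^2$ uniformly over $\cF$, so the risks converge uniformly. The retained observations are equivalent to $\bar f+G$, which proves (i).

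For every $\varpi$, the integral $\int s_\varpi\,\dd\varpi$ is twice the Bayes risk for $\vartheta$. Hence (i) gives
\begin{equation}\label{eq:bayes}
\int(s_\varpi+e)\,\dd\varpi\le2\fW+2\varepsilon.
\end{equation}
The functions $s_\varpi+e$ depend on $f$ only through $(\bar f,\vartheta(f),e(f))$, which ranges over a bounded Euclidean set. They are Lipschitz in this triple, uniformly in $\varpi$. So there is a finite $\cF_0\subset\cF$ such that every $f$ has a representative in $\cF_0$ at which all these functions differ from their values at $f$ by at most $\varepsilon$. Apply the minimax theorem to the priors on $\cF_0$ and the convex hull of the vectors $(s_\varpi+e)|_{\cF_0}$. By \eqref{eq:bayes}, this hull contains a vector with all entries at most $2\fW+3\varepsilon$. This proves (ii).
\end{proof}

Nothing bounds the dimension of $H$, so all estimates below must be free of it.

\section{Markov chains with pseudo spectral gap}\label{sec:gap}

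Let $X$ be a Markov chain whose kernel $P$ preserves $\pi$, and let $\Pi g=\pi(g)$. The pseudo spectral gap of \cite{Pa} is
\[
\max_{k\ge1}\frac{1-\|P^k-\Pi\|^2_{L^2(\pi)}}k.
\]
Suppose it is at least $\gamma$. Then $\|P^k-\Pi\|^2_{L^2(\pi)}\le1-k\gamma$ for some $k\le1/\gamma$. Submultiplicativity, followed by Riesz--Thorin interpolation with $\|P^t-\Pi\|_{L^\infty(\pi)}\le2$, gives
\begin{equation}\label{eq:decay}
\|P^t-\Pi\|_{L^2(\pi)}\le e^{(1-\gamma t)/2},\qquad\|P^t-\Pi\|_{L^\fq(\pi)}\le2e^{-\gamma t/\fq}.
\end{equation}
Summing covariances, we obtain for the stationary chain
\begin{equation}\label{eq:var}
\operatorname{Var}\Big(\sum_{t<m}g(X_t)\Big)\le\frac{8m}\gamma\,\pi(g^2).
\end{equation}

For $m,i\ge1$, the $i$th \emph{block} is the set of times $J_i=\{(2i-1)m,\dots,2im-1\}$. Let $(\varepsilon_t)$ be i.i.d.\ random signs, independent of $X$. Let $\zeta_i$ be a fixed measurable function of $(X_t,\varepsilon_t)_{t\in J_i}$, and let $\rho$ be its law when the chain is stationary.

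\begin{lemma}\label{lem:prod}
Suppose that $X_0$ has a $\pi$-density of $L^\fp(\pi)$-norm at most $\kappa$, and that $\lambda=2e^{-\gamma m/\fq}\le1$. For every finite $A\subset\mathbb N$ and all measurable $\psi_i$ with $|\psi_i|\le1$,
\[
\Big|\E\prod_{i\in A}\big(\psi_i(\zeta_i)-\rho(\psi_i)\big)\Big|\le\big(4\kappa\sqrt\lambda\big)^{|A|}.
\]
\end{lemma}

\begin{proof}
Let $j=|A|\ge1$ and number the functions $\psi_1,\dots,\psi_j$ in order of time. Define
\[
K_lg(x)=\E^x\big[(\psi_l(\zeta)-\rho(\psi_l))\,g(X_{m-1})\big],
\]
where $\zeta$ is built from the times $0,\dots,m-1$. Since $|K_lg|\le2P^{m-1}|g|$, the operator $K_l$ has norm at most $2$ on $L^\fq(\pi)$. Moreover $\Pi K_l\Pi=0$. By the Markov property, the expectation in question equals
\[
\E\big[(P^{t_1}K_1P^{t_2}K_2\cdots P^{t_j}K_j\Pi\one)(X_0)\big]
\]
for some $t_l\ge m$. Write each $P^{t_l}$ as $\Pi+(P^{t_l}-\Pi)$ and expand. A term vanishes unless every $K_l$ is adjacent to a factor of the second kind, which requires at least $j/2$ such factors. By \eqref{eq:decay} and H\"older's inequality, each of the at most $2^j$ remaining terms is bounded by $\kappa2^j\lambda^{j/2}$.
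\end{proof}

\section{Multiaffine versions of Gaussian estimators}\label{sec:multi}

For a bounded measurable $\phi\colon H\to\HH_0$, the function $\tilde\phi(y)=\E\phi(y+G)$ extends to an entire function. Define
\[
U_\phi(v_1,\dots,v_j)=\Big[\prod_{i=1}^j(1+\partial_{v_i})\tilde\phi\Big](0),\qquad v_1,\dots,v_j\in H,\quad j\ge0.
\]
This expression is symmetric and affine in each argument. Adding a constant to $\phi$ adds the same constant to $U_\phi$.

Let $N_P,N_Q\ge0$ be integers, and let $\rho_P,\rho_Q$ be probability measures on a bounded Borel set $V\subset H$. Put
\[
a_R=N_R\int v\,\rho_R(\dd v),\qquad S_R=N_R\int v\otimes v\,\rho_R(\dd v),\qquad a=a_P+a_Q,\qquad S=S_P+S_Q.
\]
For $k=(k_P,k_Q)\in\mathbb N_0^2$, let $\pp(k)=\prod_Re^{-N_R}N_R^{k_R}/k_R!$. Let $b_\phi(k)$ be the expectation of $\|U_\phi\|^2$ at independent arguments, of which $k_R$ have law $\rho_R$. For $z$ in the torus $\mathbb T^2=\{z\in\mathbb C^2:|z_P|=|z_Q|=1\}$, put $a_z=\sum_Rz_Ra_R$ and $S_z=\sum_Rz_RS_R$. Finally, for a complex vector $u$ and a complex symmetric matrix $M$, let
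\[
\Gamma_\phi(u,M)=\sum_{l\ge0}\frac1{l!}\big\langle D^l\tilde\phi(u),M^{\otimes l}D^l\tilde\phi(u)\big\rangle.
\]

\begin{lemma}\label{lem:gauss}
Let $\phi\colon H\to\HH_0$ be bounded and measurable.
\begin{enumerate}[label=(\roman*)]
\item For $\|M\|\le1/2$ the series converges, uniformly in $M$, and
\[
|\Gamma_\phi(u,M)|\le\sum_{l\ge0}\frac{\|D^l\tilde\phi(u)\|^2}{2^ll!}\le e^{2\|\im u\|^2}\,\E\|\phi(\re u+G)\|^2.
\]
\item If in addition $M$ is real, then $\Gamma_\phi(u,M)=\E[\chi\,\langle\phi(\re u+G),\phi(\re u+G')\rangle]$. Here $G,G'$ are jointly Gaussian standard vectors with cross-covariance $M$. The random variable $\chi$ does not depend on $\phi$, and $|\chi|\le e^{2\|\im u\|^2}$.
\item If $S\preceq I/8$, then $\pp(k)b_\phi(k)$ is the $k$th Fourier coefficient of the function $z\mapsto e^{\sum_RN_R(z_R-1)}\Gamma_\phi(a_z,S_z)$ on $\mathbb T^2$.
\item If $S\preceq I$, then $\sum_k\pp(k)b_\phi(k)\le\E\|\phi(a+G)\|^2$.
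\end{enumerate}
\end{lemma}

\begin{proof}
We first take $\phi$ to be a polynomial, so that $\tilde\phi=e^{\Delta/2}\phi$. Put $\Phi(y,y')=\langle\tilde\phi(y),\tilde\phi(y')\rangle$. For real symmetric $M$ with $\|M\|\le1$, the formula for Gaussian moments gives, for all complex $u,u'$,
\begin{equation}\label{eq:mehler}
\sum_l\frac1{l!}\big\langle D^l\tilde\phi(u),M^{\otimes l}D^l\tilde\phi(u')\big\rangle
=e^{\langle\nabla,M\nabla'\rangle}\Phi(u,u')=\E\langle\phi(u+G),\phi(u'+G')\rangle.
\end{equation}
If $\|M\|\le1/2$, the covariance $\Sigma$ of $(G,G')$ satisfies $\Sigma\succeq I/2$. Shifting the contour removes the imaginary part $d=(\im u,\im u')$ from the arguments. It multiplies the Gaussian density by a factor of modulus $\exp(\langle d,\Sigma^{-1}d\rangle/2)\le\exp(\|d\|^2)$. The choice $u'=u$ gives (ii). Taking for $u'$ the complex conjugate of $u$ and $M=I/2$ gives the second inequality in (i). The first is Cauchy--Schwarz.

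Let $\mathcal D_R=\int(1+\partial_v)(1+\partial'_v)\,\rho_R(\dd v)$. Then $b_\phi(k)=\mathcal D_P^{k_P}\mathcal D_Q^{k_Q}\Phi(0,0)$ and
\[
N_R(\mathcal D_R-1)=\partial_{a_R}+\partial'_{a_R}+\langle\nabla,S_R\nabla'\rangle.
\]
These operators commute and act on a finite-dimensional space of polynomials. Therefore
\[
\sum_k\pp(k)b_\phi(k)z_P^{k_P}z_Q^{k_Q}=e^{\sum_RN_R(z_R\mathcal D_R-1)}\Phi(0,0)=e^{\sum_RN_R(z_R-1)}\Gamma_\phi(a_z,S_z).
\]
This is (iii). At $z=(1,1)$ the right side is $\Gamma_\phi(a,S)\le\Gamma_\phi(a,I)$, and \eqref{eq:mehler} gives (iv).

A bounded $\phi$ is a limit of polynomials in $L^4$ of the standard Gaussian measure. The convergence then holds in $L^2$ of the law of $y+G$, uniformly for bounded $y$, and all derivatives of $\tilde\phi$ converge. Fatou's lemma extends (i) and (iv) to all of $L^4$. Applying (i) to differences shows that $\Gamma$ converges, uniformly for bounded $u$ and $\|M\|\le1/2$. This extends (ii) and (iii).
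\end{proof}

Write $N=(N_P,N_Q)$, and let $I_k=\{(R,i):1\le i\le k_R\}$. Given vectors $(\zeta_\iota)_{\iota\in I_N}$, our estimator is
\begin{equation}\label{eq:est}
\widehat U_\phi=\frac{\sum_{k\le N}\pp(k)\,U_\phi\big((\zeta_\iota)_{\iota\in I_k}\big)}{\sum_{k\le N}\pp(k)}.
\end{equation}
The mean of a Poisson law is a median when it is an integer, so the denominator is at least $1/4$. For independent data, Lemma~\ref{lem:gauss}(iv) already bounds the risk of $\widehat U_\phi$. For dependent data we need $\phi$ to be a posterior mean. We write $\rho_\iota=\rho_R$ for $\iota=(R,i)$.

\begin{proposition}\label{prop:core}
Let $\varpi$ be a finitely supported prior and $T(y)=\mathbf E_y[\vartheta(f_1)]$. Let $f\in\cF$ satisfy $\bar f=a$. Let $n\ge2$ with $N_P+N_Q\le n/2$, and let $(\zeta_\iota)_{\iota\in I_N}$ be random elements of $V$. Assume that
\begin{enumerate}[label=(A\arabic*)]
\item $S\preceq I/8$;
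\item $|\langle\bar f',a_R\rangle|\le N_R/4$ and $|\langle\bar f',v\rangle|\le n/2$ for all $f'\in\cF$ and $v\in V$;
\item $|\E\prod_{\iota\in A}(\psi_\iota(\zeta_\iota)-\rho_\iota(\psi_\iota))|\le n^{-24|A|}$ for all $A\subset I_N$ and all measurable $\psi_\iota\colon V\to[-1,1]$.
\end{enumerate}
Then $\E\|\widehat U_T-\vartheta(f)\|^2\le8s_\varpi(f)$.
\end{proposition}

\begin{proof}
Put $\phi=T-\vartheta(f)$, $\ell(y)=\mathbf E_y\|\vartheta(f_1)-\vartheta(f)\|^2$ and $s=s_\varpi(f)=\E\ell(a+G)$.

\emph{Step 1: decomposition of the joint law.}
For $A\subset I_N$, define the signed measure
\[
\cE_A=\E\bigotimes_{\iota\in A}(\delta_{\zeta_\iota}-\rho_\iota)
\]
on $V^A$. Its total variation is at most $2^{|A|}$, and (A3) bounds its integrals of product functions. For $v\in V^A$ let $\phi_v=\prod_{\iota\in A}(1+\partial_{v_\iota})\phi$. Let $k_A\in\mathbb N_0^2$ count the indices of each type in $A$. The function $\phi$ has bounded derivatives of all orders, so $U_\phi(v,\cdot)=U_{\phi_v}(\cdot)$. Expanding $\bigotimes_\iota((\delta_{\zeta_\iota}-\rho_\iota)+\rho_\iota)$ therefore gives
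\begin{equation}\label{eq:expand}
\E\big\|U_\phi\big((\zeta_\iota)_{\iota\in I_k}\big)\big\|^2=b_\phi(k)+\sum_{\emptyset\ne A\subset I_k}\int b_{\phi_v}(k-k_A)\,\cE_A(\dd v).
\end{equation}

\emph{Step 2: product structure of the derivatives.}
Fix $A$ with $j=|A|\ge1$. For a function $\Psi$ of the first $i$ posterior draws, differentiating \eqref{eq:post} yields
\[
\partial_v\mathbf E_y[\Psi]=\mathbf E_y\big[\Psi\,\langle\bar f_1+\dots+\bar f_i-i\bar f_{i+1},v\rangle\big].
\]
By induction, for $v=(v_1,\dots,v_j)$,
\begin{equation}\label{eq:replica}
\phi_v(y)=\mathbf E_y\Big[\big(\vartheta(f_1)-\vartheta(f)\big)\prod_{i=1}^j\big(1+\langle\bar f_1+\dots+\bar f_i-i\bar f_{i+1},v_i\rangle\big)\Big].
\end{equation}
The $i$th factor depends on $v$ only through $v_i$. By (A2) it is bounded by $1+in\le n^2$. We use \eqref{eq:replica} at $y$ and $y'$ with independent posterior draws, and apply (A3) for fixed draws. This gives
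\begin{equation}\label{eq:two}
\|\phi_v(y)\|^2\le n^{4j}\ell(y),\qquad
\Big|\int\langle\phi_v(y),\phi_v(y')\rangle\,\cE_A(\dd v)\Big|\le n^{-20j}\sqrt{\ell(y)\ell(y')}.
\end{equation}

\emph{Step 3: interpolation.}
Fix $z\in\mathbb T^2$ and put $\tau=\sum_RN_R(1-\re z_R)$. For real $u$ we have $\langle a_R,u\rangle^2\le N_R\langle u,S_Ru\rangle$. Cauchy--Schwarz and (A1) then give
\[
\|\im a_z\|^2\le\tfrac18\sum_RN_R(\im z_R)^2\le\tau/4.
\]
By (A2), $|\langle\bar f',\re a_z-a\rangle|\le\tau/4$ for all $f'\in\cF$. In view of \eqref{eq:post}, this implies $\ell(\re a_z+y)\le e^{\tau/2}\ell(a+y)$ for all $y$. Together,
\begin{equation}\label{eq:cancel}
\big|e^{\sum_RN_R(z_R-1)}\big|\;e^{2\|\im a_z\|^2}\;\E\ell(\re a_z+G)\le s.
\end{equation}
Now consider
\[
F(\omega)=e^{\sum_RN_R(z_R-1)}\int\Gamma_{\phi_v}\big(a_z,\re S_z+\omega\im S_z\big)\,\cE_A(\dd v).
\]
The matrices $\re S_z$ and $\im S_z$ have norm at most $1/8$, so $F$ is holomorphic for $|\omega|<3$. Lemma~\ref{lem:gauss}(i), the first bound in \eqref{eq:two} and \eqref{eq:cancel} show that $|F(\omega)|\le(2n^4)^js$ for $|\omega|\le2$. For real $\omega\in[-2,2]$ we use instead Lemma~\ref{lem:gauss}(ii), Fubini's theorem and the second bound in \eqref{eq:two}, and obtain $|F(\omega)|\le n^{-20j}s$. By Lemma~\ref{lem:const},
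\[
|F(\mathrm i)|\le(n^{-20j})^{1/3}(2n^4)^{2j/3}s\le(2n^{-4})^js.
\]
This holds for every $z\in\mathbb T^2$. Taking Fourier coefficients and using Lemma~\ref{lem:gauss}(iii), we conclude that
\begin{equation}\label{eq:coef}
\pp(k)\,\Big|\int b_{\phi_v}(k)\,\cE_A(\dd v)\Big|\le(2n^{-4})^js,\qquad k\in\mathbb N_0^2.
\end{equation}

\emph{Step 4: summation.}
Multiply \eqref{eq:expand} by $\pp(k)$ and sum over $k\le N$. The terms $b_\phi(k)$ contribute at most $\E\|\phi(a+G)\|^2\le s$, by Lemma~\ref{lem:gauss}(iv). There are at most $n^2$ values of $k$ and at most $(n/2)^j$ sets $A$ of size $j$. Moreover, $\pp(k)\le(n/2)^j\pp(k-k_A)$ for $A\subset I_k$. By \eqref{eq:coef}, the remaining terms contribute at most
\[
n^2\sum_{j\ge1}(n/2)^{2j}(2n^{-4})^js=n^2\sum_{j\ge1}(2n^2)^{-j}s\le s.
\]
Jensen's inequality in \eqref{eq:est} completes the proof.
\end{proof}

\section{Minimax analysis under covariate shift}\label{sec:main}

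We can now prove the main result. For $n=n_P+n_Q\ge2$, put
\[
m_R=\big\lceil53\,\fq\,\gamma_R^{-1}\log(\kappa n)\big\rceil,\qquad r_R=\sup_{f\in\cF}\|f\|_{L^2(\pi^R)}\le L.
\]

\begin{theorem}\label{thm:upper}
For every class $\cF$ bounded by $L$, every bounded $\theta$ and every $\sigma\ge0$,
\[
\fR(n_P,n_Q)\le16\,\fW(w_P\pi^P+w_Q\pi^Q),\qquad
w_R=\frac{n_R\,\one\{n_R\ge2m_R\}}{32\,(\sigma^2+8L^2/\gamma_R+m_Rr_R^2)}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:finite} with these weights and some $\varepsilon>0$. Sample $R$ contains $N_R=\lfloor n_R/(2m_R)\rfloor$ blocks of length $m_R$, and $N_P+N_Q\le n/2$. A sample with $N_R=0$ has $H_R=\{0\}$ and is ignored. Otherwise $N_Rm_R\ge n_R/4$, so that
\begin{equation}\label{eq:w}
w_R\big(\sigma^2+8L^2/\gamma_R+m_Rr_R^2\big)\le N_Rm_R/8.
\end{equation}
For $i\le N_R$, define $\zeta_{R,i}\in H_R$ by
\begin{equation}\label{eq:zeta}
\langle\zeta_{R,i},g\rangle=\frac{w_R}{N_Rm_R}\sum_{t\in J_i}Y^R_tg(X^R_t),\qquad g\in H_R.
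\end{equation}
Let $T_j$ be the posterior mean for the prior $\varpi_j$ of Lemma~\ref{lem:finite}(ii), and set $\hat\theta=\sum_j\eta_j\widehat U_{T_j}$. This estimator does not depend on the kernels or on the noise law.

Fix $f\in\cF$ and an admissible law. Given the covariates, $\hat\theta$ is affine in each response, and products of the noise variables over different index sets are orthogonal. The conditional risk thus depends on the noise only through the conditional variances, and it is nondecreasing in each of them. We may therefore assume that $\xi^R_t=\sigma\varepsilon^R_t$ for i.i.d.\ signs independent of the covariates.

Let $V$ be the compact set of values that \eqref{eq:zeta} can take when $|Y_t^R|\le L+\sigma$. Let $\rho_R$ be the law of $\zeta_{R,1}$ for the stationary chain. We check the assumptions of Proposition~\ref{prop:core}. For $g\in H_R$ we have $\langle a_R,g\rangle=w_R\pi^R(fg)$, so $a=\bar f$. By \eqref{eq:var} and \eqref{eq:w},
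\[
\langle g,S_Rg\rangle\le\frac{w_R^2}{N_R}\Big(\pi^R(fg)^2+\frac{\sigma^2+8L^2/\gamma_R}{m_R}\,\pi^R(g^2)\Big)\le\frac18w_R\pi^R(g^2).
\]
Since $S_R$ acts on the summand $H_R$, this is (A1). For $f'\in\cF$ and $v\in V\cap H_R$, inequality \eqref{eq:w} also gives
\[
|\langle\bar f',a_R\rangle|\le w_Rr_R^2\le N_R/8,\qquad
|\langle\bar f',v\rangle|\le\frac{w_R}{N_R}L(L+\sigma)\le m_R\le n/2.
\]
This is (A2). Finally, the choice of $m_R$ ensures that
\[
4\kappa\big(2e^{-\gamma_Rm_R/\fq}\big)^{1/2}\le2^{5/2}n^{-53/2}\le n^{-24}.
\]
Hence (A3) follows from Lemma~\ref{lem:prod} and the independence of the two samples. By convexity, Proposition~\ref{prop:core} and Lemma~\ref{lem:finite}(ii),
\[
\E\|\hat\theta-\theta(f)\|^2\le8\sum_j\eta_js_{\varpi_j}(f)+e(f)\le16\,\fW(w_P\pi^P+w_Q\pi^Q)+32\varepsilon.
\]
Let $\varepsilon\downarrow0$.
\end{proof}

The next result shows that white noise is the right benchmark.

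\begin{theorem}\label{thm:iid}
For every class $\cF$ bounded by $L$ and every bounded $\theta$,
\[
\fI(n_P,n_Q)\le4\,\fW\Big(\frac{n_P\pi^P+n_Q\pi^Q}{\sigma^2+L^2}\Big).
\]
If $\sigma>L$, then also
\[
\fI(n_P,n_Q)\ge\fW\Big(\frac{n_P\pi^P+n_Q\pi^Q}{\sigma^2-L^2}\Big).
\]
\end{theorem}

\begin{proof}
For the upper bound, take $w_R=n_R/(\sigma^2+L^2)$ and $N_R=n_R$. Define $\zeta_{R,i}$ as in \eqref{eq:zeta}, but with every single observation forming a block. After replacing the noise by signs as before, these vectors are independent with laws $\rho_R$, and we have $a=\bar f$ and $S\preceq I$. Take $T_0$ from Lemma~\ref{lem:finite}(i), and apply Lemma~\ref{lem:gauss}(iv) to $\phi=T_0-\vartheta(f)$. It follows that $\widehat U_{T_0}$ has risk at most $4(\fW+\varepsilon)$.

For the lower bound, number the observations $1,\dots,n$ and let $\pi_i$ be the law of $X_i$. Consider responses $Y_i\in\{-\sigma,\sigma\}$ with conditional mean $f(X_i)$. Their conditional variance lies between $\varsigma^2=\sigma^2-L^2$ and $\sigma^2$, so this law is admissible. On such data, every bounded estimator has the form
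\[
\hat\theta(x,y)=\sum_{A\subset\{1,\dots,n\}}c_A(x)\prod_{i\in A}y_i
\]
with bounded coefficients $c_A$. Let $Z_i=f\pi_i+\varsigma W_i$, where the $W_i$ are independent white noises on $L^2(\pi_i)$. Observing $Z_1,\dots,Z_n$ is equivalent to the white noise model with intensity $\sum_i\pi_i/\varsigma^2$. Define
\[
\check\theta=\sum_A\int c_A(x)\prod_{i\in A}Z_i(\dd x_i)\prod_{i\notin A}\pi_i(\dd x_i).
\]
The integrals are limits in probability of integrals of step functions. Since the laws of the data under different $f$ are equivalent, they define a statistic.

Now expand around $f$, writing $\hat\theta-\theta(f)=\sum_Ac^f_A(x)\prod_{i\in A}(y_i-f(x_i))$. By multilinearity,
\[
\check\theta-\theta(f)=\sum_A\varsigma^{|A|}\int c^f_A(x)\prod_{i\in A}W_i(\dd x_i)\prod_{i\notin A}\pi_i(\dd x_i).
\]
In both expansions the terms are orthogonal. The isometry for Wiener integrals and Jensen's inequality give
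\[
\E\|\check\theta-\theta(f)\|^2\le\sum_A\varsigma^{2|A|}\,\E\|c_A^f(X)\|^2\le\E\|\hat\theta-\theta(f)\|^2
\]
for every $f\in\cF$.
\end{proof}

\begin{corollary}\label{cor:main}
If $\sigma\ge2L$, then for every class bounded by $L$ and every bounded $\theta$,
\[
\fI(n_P,n_Q)\le\fR(n_P,n_Q)\le16\,\fI\Big(\Big\lfloor\frac{n_P}{43m_P}\Big\rfloor,\Big\lfloor\frac{n_Q}{43m_Q}\Big\rfloor\Big).
\]
\end{corollary}

\begin{proof}
Since $m_R\ge8/\gamma_R$, we have $\sigma^2+8L^2/\gamma_R+m_Rr_R^2\le m_R\sigma^2$. Also $\sigma^2-L^2\ge3\sigma^2/4$. Hence $w_R\ge\lfloor n_R/(43m_R)\rfloor/(\sigma^2-L^2)$, including the case $n_R<2m_R$. Combine the two theorems.
\end{proof}

This proves \eqref{eq:main}. In Theorem~\ref{thm:upper} the logarithm multiplies only the $L^2$-radius of the class. A crude pilot estimator therefore removes it.

\begin{theorem}\label{thm:nolog}
Suppose that $\log N(r,\cF,\pi^R)\le C_0r^{-\alpha}$ for $R\in\{P,Q\}$ and $r\in(0,1]$, with some $C_0,\alpha>0$. Then there is an $n_0$, depending on the constants of the model, $C_0$, $\alpha$ and $\sup\|\theta\|$, with the following property. Let $n\ge n_0$, and let each $n_R$ be either $0$ or at least $(\log n)^{\alpha+7}$. Denote the smallest nonzero sample size by $n_*$. Then
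\[
\fR(n_P,n_Q)\le16\,\fW\Big(\sum_R\frac{n_R\,\pi^R}{5000\,(\sigma^2+L^2/\gamma_R)}\Big)+e^{-\sqrt{n_*}}.
\]
If moreover $\sigma\ge2L$, then
\[
\fR(n_P,n_Q)\le16\,\fI\big(\lfloor10^{-4}\gamma_Pn_P\rfloor,\lfloor10^{-4}\gamma_Qn_Q\rfloor\big)+e^{-\sqrt{n_*}}.
\]
\end{theorem}

\begin{proof}
Empty samples are ignored throughout. Put $r=1/\log n$, and let $\cG_R\subset\cF$ be an $r$-net in $L^2(\pi^R)$ with $\log|\cG_R|\le C_0(\log n)^\alpha$.

\emph{The pilot.}
For $g\in\cG_R$, consider the subclass of those $f$ whose $L^2(\pi^R)$-distance from $g$ is at most $r$ or at least $5r$. Let the functional be the indicator of the first case. Apply Theorem~\ref{thm:upper} to this problem, using only the first $\lfloor n_R/3\rfloor$ observations of sample $R$. The resulting weight is at least of order $n_R/\log n$. Thresholding the estimator at $1/2$ and using Lemma~\ref{lem:test}, we obtain a test whose error probability is at most $68|\cG_R|\exp(-cn_R/\log^3n)$. Here $c>0$ depends only on the constants of the model.

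Let $\hat g_R$ be the first net point that is accepted, or an arbitrary one if there is none. Then $\|\hat g_R-f\|_{L^2(\pi^R)}<5r$, except with probability at most
\begin{equation}\label{eq:fail1}
68|\cG_R|^2\exp(-cn_R/\log^3n).
\end{equation}

\emph{Conditioning on the pilot.}
Let $p_g=\PP(\hat g_R=g)$. Given $\hat g_R=g$, the last state used by the pilot has a density of $L^\fp(\pi^R)$-norm at most $\kappa/p_g$. At least $n_R/3$ steps separate this state from the last $\lfloor n_R/3\rfloor$ observations. By (M3), the Markov property and the dual form of \eqref{eq:decay}, these observations again follow the model, with warm start constant at most
\[
1+2e^{-\gamma_Rn_R/(3\fq)}\kappa/p_g.
\]
This is at most $2$, except for values of $g$ whose total probability is at most
\begin{equation}\label{eq:fail2}
2\kappa|\cG_R|e^{-\gamma_Rn_R/(3\fq)}.
\end{equation}
The two samples remain independent under this conditioning.

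\emph{The second stage.}
For each pair $(g_P,g_Q)$, apply Theorem~\ref{thm:upper} with $\kappa=2$ to the last thirds of the samples and the responses $Y_t^R-g_R(X^R_t)$. The state space is now $\cX\times\{P,Q\}$. The class consists of the functions $(x,R)\mapsto f(x)-g_R(x)$, where $f\in\cF$ and $\|f-g_R\|_{L^2(\pi^R)}\le5r$. It is bounded by $2L$ and has radii at most $5r$. For large $n$ we have $25m_Rr^2\le L^2/\gamma_R$, so the weights satisfy
\[
w_R\ge\frac{n_R}{5000\,(\sigma^2+L^2/\gamma_R)}.
\]
The shifts $g_R$ are known, so the white noise risk of this problem is at most $\fW(w_P\pi^P+w_Q\pi^Q)$.

We use the estimator belonging to $(\hat g_P,\hat g_Q)$, projected onto the closed convex hull of $\theta(\cF)$. Its loss is bounded. Since $n_R\ge(\log n)^{\alpha+7}$, both \eqref{eq:fail1} and \eqref{eq:fail2} are $o(e^{-\sqrt{n_R}})$, uniformly as $n\to\infty$. This proves the first claim. The second follows from Theorem~\ref{thm:iid}, because $\sigma^2+L^2/\gamma_R\le5\sigma^2/(4\gamma_R)$ and $\sigma^2-L^2\ge3\sigma^2/4$.
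\end{proof}

\begin{remark}
Let $n_Q=0$ and let $\pi=\pi^P$ be nonatomic. Write $\gamma=\gamma_P$.
\begin{enumerate}[label=(\alph*)]
\item The term $L^2/\gamma$ has the right order. Let $n\ge1/\gamma$, $P=(1-\gamma)I+\gamma\Pi$ and $\cF=\{\pm L\one_A\}$, where $\pi(A)=1/(4\gamma n)$. Take $\pi(\cdot\mid A)$ as the target. The stationary chain misses $A$ with probability at least $1/2$, so $\fR\ge L^2/2$. On the other hand, a sign test gives $\fW(K\gamma n\pi/L^2)\le4L^2e^{-K/8}$ for every $K>0$.
\item The lower bound in Theorem~\ref{thm:iid} has no analogue for $\sigma<L$. Let $\cF$ consist of $0$ and all functions with values $\pm L$, and let $\theta(f)=\one\{f\ne0\}$. For every finite partition, some $f\ne0$ has $\bar f=0$. Lemma~\ref{lem:finite}(i) thus gives $\fW(w\pi)\ge1/4$ for all $w$. Yet for $\sigma<L$, thresholding the average of $|Y_t|$ estimates $\theta$ consistently.
\item The same example shows why $\fR$ is defined as a worst case over kernels. For the kernel in (a) with $\gamma<1$, the products $Y_tY_{t+1}$ at repeated covariates lead to a consistent estimator of $\theta$ for every $\sigma$. An individual Markovian design can therefore be much better than the independent one.
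\end{enumerate}
\end{remark}

\section{Explicit rates}\label{sec:rates}

Every bound in the white noise model now yields a bound for Markovian design. We give three illustrations, and write $v_R=\sigma^2+L^2/\gamma_R$.

\subsection{Generalization risk}

\begin{example}[H\"older classes]
Let $\cX\subset\mathbb R^{\mathsf d}$ be compact, and let $\cF$ consist of the $(\beta,L)$-H\"older functions bounded by $L$, where $\beta\le1$. The estimator $x\mapsto Z(\one_{B(x,h)})/\nu(B(x,h))$ shows that
\[
\fW(\nu)\le L^2h^{2\beta}+\int\frac{\pi^Q(\dd x)}{\nu(B(x,h))}.
\]
The similarity measure in \eqref{eq:nw} is thus a Gaussian variance. Under its conditions on the sample sizes, Theorem~\ref{thm:nolog} gives this bound up to constants and the remainder, with $\nu=\sum_Rn_R\pi^R/v_R$. In contrast to \cite{Tr}, the inverse gaps do not multiply the noise variance.
\end{example}

For general classes we use a transfer exponent in the sense of Hanneke and Kpotufe \cite{HK}. No Donsker condition is imposed on the entropy exponents.

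\begin{proposition}
Let $\theta(f)=f\in L^2(\pi^Q)$. Suppose that $\log N(r,\cF,\pi^R)\le C_0r^{-\alpha_R}$ for $r\in(0,1]$, where $\alpha_P,\alpha_Q>0$. Suppose also that, for some $\varrho\ge1$,
\[
\|f-g\|_{L^2(\pi^Q)}\le C_1\|f-g\|_{L^2(\pi^P)}^{1/\varrho},\qquad f,g\in\cF.
\]
Then there is a constant $C=C(C_0,C_1,\alpha_P,\alpha_Q,\varrho)$ such that, for all sufficiently large $n_P$ and $n_Q$,
\[
\fR(n_P,n_Q)\le C\min\Big\{\Big(\frac{v_P}{n_P}\Big)^{\frac2{\varrho(2+\alpha_P)}},\ \Big(\frac{v_Q}{n_Q}\Big)^{\frac2{2+\alpha_Q}}\Big\}.
\]
\end{proposition}

\begin{proof}
In the white noise model with intensity $w\pi^R$, take a minimal $r$-net $\cG$ with $r=(8C_0/w)^{1/(2+\alpha_R)}$. Select the first net point accepted by its test from Lemma~\ref{lem:test}. It lies within $5r$ of $f$ in $L^2(\pi^R)$, except with probability $|\cG|^2e^{-wr^2/2}\le e^{-wr^2/4}$. This probability decays faster than any power of $w$. For $R=P$, use the transfer inequality. Now apply Theorem~\ref{thm:nolog} to each sample on its own.
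\end{proof}

\subsection{Nonlinear functionals}

\begin{example}[$L^1$-norm]
Let $\cX=[0,1]$, let $\pi^P$ be uniform and let $n_Q=0$. Let $\cF$ be a bounded H\"older ball of any smoothness $\beta>0$, and $\theta(f)=\int|f|$. In the white noise model with intensity $w\pi^P$, the squared risk $O((w\log w)^{-2\beta/(2\beta+1)})$ is attainable \cite{LNS,HJM}. The estimators in these papers beat the plug-in rate by means of Hermite polynomials of growing degree, and so rely on Gaussian noise. Theorem~\ref{thm:nolog} gives
\[
\fR(n,0)=O\big((n\log n)^{-2\beta/(2\beta+1)}\big)
\]
for an unknown kernel with a pseudo spectral gap, and for unknown heteroskedastic noise that has only two moments.
\end{example}

\appendix
\section{Auxiliary results}

\begin{lemma}\label{lem:const}
Let $F$ be holomorphic near $\{|\omega|\le2\}$. Suppose that $|F|\le M_1$ on this disc and $|F|\le M_0\le M_1$ on $[-2,2]$. Then $|F(\mathrm i)|\le M_0^{1/3}M_1^{2/3}$.
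\end{lemma}

\begin{proof}
The function $\log|F|$ is subharmonic in the upper half-disc. Seen from $\mathrm i$, the diameter has harmonic measure $1-\frac4\pi\arctan\frac12>\frac13$. The claim is the two-constant theorem \cite[Section 4.3]{Ra}.
\end{proof}

The following construction of tests from a net is classical and goes back to Le Cam and Birg\'e.

\begin{lemma}\label{lem:test}
Let $\cG$ be a finite $r$-net of $\cF$ in $L^2(\pi)$, and let $g\in\cG$. In the white noise model with intensity $w\pi$, there is a test of $\|f-g\|_{L^2(\pi)}\le r$ against $\|f-g\|_{L^2(\pi)}\ge5r$ whose error probabilities are at most $|\cG|e^{-wr^2/2}$.
\end{lemma}

\begin{proof}
For every $g'\in\cG$ with $\|g'-g\|_{L^2(\pi)}\ge4r$, let $u$ be the unit vector in the direction $g'-g$. The statistic $Z(u)/w-\pi(gu)$ is Gaussian with mean $\pi((f-g)u)$ and variance $1/w$. Accept if all these statistics are below $2r$. Under the first hypothesis all means are at most $r$. Under the second, a net point $g'$ within distance $r$ of $f$ gives a mean of at least $3r$. The Gaussian tail bound and a union bound conclude the proof.
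\end{proof}

\end{document}
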